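\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\title{Streaming PCA with Less Memory than the Output}
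\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Streaming algorithms for principal component analysis (PCA) recover a $k$-dimensional spike in $p$ dimensions while storing $O(kp)$ numbers. This is regarded as the least possible, because the answer has that size. An answer, however, can be written out piece by piece and never read again. We ask what happens when only working memory is charged. In the spiked covariance model, with spikes of comparable strength and noise level $\sigma$ bounded away from zero, we determine the one-pass sample complexity for every memory size from $O(\log^2p)$ bits upward. With $S$ bits and accuracy $\epsilon$, it is, up to logarithmic factors,
\[
\frac{\sigma^4p}{\epsilon^2}\Bigl(1+\frac{kp}{S}\Bigr)\Bigl(1+\frac{p}{k+S}\Bigr).
\]
Thus PCA is possible in polylogarithmic memory, but matching batch PCA takes nearly $kp$ bits even when the output is free. For a single component at constant noise and accuracy, $S\le p$ bits require, and suffice with, about $p^3/S^2$ samples. The lower bound holds for arbitrary algorithms and arbitrary encodings of the answer. For $S\ge p$ we also determine the trade-off for any number of passes.
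\end{abstract}

\section{Introduction}

The cost of principal component analysis in high dimension is measured in time, in samples and in memory. The usual setting for counting samples is the spiked covariance model \cite{johnstone}, in which a rank-$k$ signal in $\R^p$ is observed in white noise. Batch PCA recovers the signal from $O(p)$ samples, using $O(p^2)$ memory.

Mitliagkas, Caramanis and Jain \cite{mcj} asked how sample complexity depends on memory. They showed that for fixed $k$ a block power method needs only $O(p\log p)$ samples and $O(kp)$ memory. They also observed that memory cannot go lower, since a basis of the subspace consists of $kp$ numbers.

That observation is correct when all storage is counted together. It does not say whether the statistical task needs this much memory. In space complexity the output is normally placed on a write-only tape and is not charged, and the same distinction applies to a small device that sends its results elsewhere. Under this convention the size of the answer gives no lower bound. Can PCA then be done with far less than $kp$ memory, perhaps less than a single sample occupies? If so, how many samples does it take?

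We answer both questions, with matching bounds up to logarithmic factors. At constant noise and accuracy the answer has four regimes:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cccc}
memory & $S\le k$ & $k\le S\le p$ & $p\le S\le kp$ & $S\ge kp$\\ \hline
samples & $p^3/S$ & $kp^3/S^2$ & $kp^2/S$ & $p$
\end{tabular}
\end{center}
To our knowledge, only the last column was known. The exponent changes because memory has two uses. It holds the running averages that become the output, and it holds the direction along which the samples are probed. For $k\le S\le p$ both uses are constrained, and halving the memory multiplies the number of samples by four.

The main step of the lower bound is to show that no algorithm escapes the second constraint. We split off half of the noise and use it to smooth the algorithm. The Fisher information that the algorithm extracts from a block of samples is then governed by a matrix that depends on the unknown subspace only through the block and the memory state. A curvature argument shows that these two together cannot locate any direction whose squared overlap with the subspace is much larger than $(k+S)/p$.

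Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:formulation} defines the model. The algorithm, the lower bound and the resulting trade-off are in Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:tradeoff}. The supporting lemmas are proved in the appendix.

\section{Related Work}\label{sec:related}

The analysis of the block power method in \cite{mcj} was extended to general distributions by Hardt and Price \cite{hp}. Near-optimal sample bounds for Oja's algorithm followed \cite{jain,azl,gu}, and Dey \cite{dey} located its phase transition on the scale $p\log p$. Dasgupta et al.\ \cite{dasgupta} reduce the precision of the iterates. All of these methods hold the whole estimate in memory, so they belong to the last column of the table.

Space lower bounds for eigenvector problems on worst-case streams appear in \cite{dks,px}. For independent samples, memory--sample trade-offs are known for parity learning \cite{raz}, for sparse correlations \cite{shamir,ds}, and for tensor PCA and non-Gaussian component analysis \cite{dh,pensia}. The closest such result is that of Garg et al.\ \cite{garg}. They show that detecting a sparse spike requires the product of memory, samples and passes to be at least of order $p^{0.99}$ divided by the sparsity. These results rest on sparsity, algebraic structure or matching low-order moments, and do not give a trade-off for estimating a dense covariance spike.

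Trade-offs between time and space with a write-only output go back to Borodin and Cook \cite{bc}; see \cite{abrahamson} for linear algebra and \cite{dfr} for streams. From that work we take the idea of cutting time into windows. We take the use of Fisher information for bit-limited transcripts, including its chain rule and the Gaussian centroid bound, from Barnes, Han and \"Ozg\"ur \cite{bho}. Part (a) of Theorem~\ref{thm:lower} combines these two ideas. Bounds of that type remain valid for an encoder that knows the parameter, so they cannot yield the factor $p/(k+S)$. This factor comes from Lemmas~\ref{lem:window}(ii) and~\ref{lem:posterior}. Lemma~\ref{lem:vantrees} is a van Trees inequality; Wahl \cite{wahl} developed such inequalities for principal subspaces.

On the algorithmic side, our starting point is Section~4.3 of \cite{mcj}, where the power method is run with fewer vectors than the true rank. We also use polynomial approximation of a spectral projector, as in \cite{frostig}, and sign sketches with limited independence, as in \cite{cw}. Solving a small subproblem and using it as a reference for the remaining coordinates appears in work of Yun, Lelarge and Proutiere \cite{ylp} on community detection.

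\section{Problem Formulation and Notation}\label{sec:formulation}

The samples are
\begin{equation}\label{eq:model}
\bx_t=A\bz_t+\bw_t,\qquad \bz_t\sim\N(0,I_k),\quad \bw_t\sim\N(0,\sigma^2I_p),\qquad 1\le t\le n,
\end{equation}
with all $\bz_t,\bw_t$ independent. Write $M=AA^\top=U\Lambda^2U^\top$, where $U\in\R^{p\times k}$ has orthonormal columns and $\Lambda$ is diagonal with entries $1=\lambda_1\ge\dots\ge\lambda_k$. Let $P=UU^\top$, and let $U_\perp$ be an orthonormal basis of the complement. As in \cite{mcj}, the error of an estimate with orthonormal basis $Q\in\R^{p\times k}$ is $\dist(U,Q)=\|U_\perp^\top Q\|$.

Fix constants $\lambda_0,\sigma_0\in(0,1]$. Throughout, $p$ is sufficiently large, $k$ and $\sigma$ are known, and
\[
\lambda_k\ge\lambda_0,\qquad \sigma_0\le\sigma\le p,\qquad 1/p\le\epsilon\le1/2,\qquad k\le p/\log^3p .
\]
We write
\[
n_0=\sigma^4p/\epsilon^2,
\]
which is the order of the sample complexity without a memory limit \cite{cmw}.

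An algorithm with \emph{memory $S$} and \emph{tape $D$} keeps a state in $\{0,1\}^S$. On reading a sample, it moves to a new state and may append bits to a tape. It cannot read the tape, and it writes at most $D$ bits in all. The estimate $Q$ is a function of the final tape. An $\ell$-pass algorithm reads $\bx_1,\dots,\bx_n$ in order $\ell$ times.

In the lower bound, each step may be any measurable function of the state, the whole current sample, the time and a free random string. The decoding of the tape is also arbitrary. Our algorithm needs none of these allowances. It can read each sample one coordinate at a time, and it pays for its random seeds, counters and scratch space.

We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_k(\cdot)$ for the $k$-th largest singular value. The constants $c,C>0$ depend only on $\lambda_0,\sigma_0$ and may change between occurrences. The notation $\tO,\tilde\Omega,\tilde\Theta$ hides powers of $\log p$. A \emph{sign matrix} has $8\lceil\log p\rceil$-wise independent uniform $\pm1$ entries. With at most $p^2$ entries, it can be generated from a seed of $O(\log^2p)$ bits by evaluating a random polynomial over a binary field.

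\section{Algorithm and Guarantees}

For a batch of $B$ samples let $\hat M=\frac1B\sum_t\bx_t\bx_t^\top-\sigma^2I$. The algorithm writes down vectors $\hat M\bv$ for $O(k)$ \emph{probes} $\bv$. Suppose that $\bv$ is a unit vector with $\|P\bv\|^2=q$. Then $M\bv$ lies in the signal subspace and has norm of order $\sqrt q$, while the error has norm of order $\sigma^2\sqrt{p/B}$. So a batch should contain about $n_0/q$ samples. Only about $S$ entries can be averaged at once, which calls for $kp/S$ batches.

A random probe has $q\approx k/p$. A better probe can be found by running a power method inside a sketch of dimension $d$, which gives $q\approx d/p$ and uses $d$ words. The difficulty is that earlier probes are forgotten, so a new one cannot be orthogonalized against them. We therefore use an iteration that removes the noise directions while nearly preserving all signal directions. Random starting vectors then remain spread over the subspace.

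\subsection{Upper Bound}\label{sec:upper}

For large constants $C_1,C_2$, set
\[
h=\lceil C_1k\rceil,\quad w=\min\Bigl\{kp,\Bigl\lfloor\frac{S}{C_2\log p}\Bigr\rfloor\Bigr\},\quad a=\min\{w,p\},\quad m=\lfloor w/a\rfloor,\quad d=\max\{h,a\}.
\]
Here $h$ is the number of probes and $w$ is the budget in words. The output is produced in tiles of $a$ rows and $m$ columns. Note that $1\le m\le k$, $w/2\le am\le w$ and $h\le d\le p$.

Algorithm~\ref{algo} uses the odd-numbered samples to find probes and the even-numbered samples to produce output, skipping those of the other parity. With several passes, it treats them as one long stream. The matrices $\hat M$ and $\Pi$ are never stored. We take $T=\lceil\log p\rceil$; the values of $r,B_1,B_2$ are set in the analysis.

\begin{algorithm}[t]
\caption{Tiled Block-Stochastic PCA}\label{algo}
\begin{algorithmic}[1]
\STATE Draw seeds for independent sign matrices $\sqrt p\,\Pi\in\R^{d\times p}$ and $G\in\R^{d\times h}$
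\FOR{each group $J\subset\{1,\dots,h\}$ of $m$ consecutive columns}
\IF{$w<h$}
\STATE $V_J\leftarrow$ column $J$ of $I_d$ \quad (here $m=1$ and $d=h$; only the index is kept)
\ELSE
\STATE $V_J\leftarrow\textsc{Filter}(G_J)$
\ENDIF
\FOR{each group $I\subset\{1,\dots,p\}$ of $a$ consecutive rows}
\STATE With the next $B_2$ even samples, compute rows $I$ of $\hat M\Pi^\top V_J$
\STATE Write them to the tape as the tile $Y_{I,J}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\smallskip
\textsc{Filter}$(V)$: repeat the following $T$ times and return $V$. Set $V'\leftarrow V$. For each of the next $r$ batches of $B_1$ odd samples, set $V'\leftarrow V'-\frac{p}{4d}\Pi\hat M\Pi^\top V'$. Then set $V\leftarrow V-V'$.
\end{algorithm}

\subsubsection{Analysis}

\begin{theorem}\label{thm:upper}
Let $S\ge C\log^2p$ and $\ell\ge1$. Algorithm~\ref{algo} can be run with memory $S$, tape $O(kp\log p)$ and $\ell$ passes over
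\[
n=\tO\left(n_0\Bigl(1+\frac{kp}{\ell S}\Bigr)\Bigl(1+\frac{p}{k+S}\Bigr)\right)
\]
samples. It writes a matrix $Y$ with $p$ rows and $O(k)$ columns. For every $A$, with probability $0.99$,
\[
Y=UR_0+E,\qquad 0<\|R_0\|\le C\sigma_k(R_0),\qquad \|E\|\le\tfrac\epsilon2\,\sigma_k(R_0).
\]
In particular, the top $k$ left singular vectors $Q$ of $Y$ satisfy $\dist(U,Q)\le\epsilon$. If also $S\ge Ck^2\log p$, a variant with the same guarantees writes exactly $k$ columns, so that $Y$ is itself a well-conditioned basis of the estimate.
\end{theorem}

The proof has three parts: (a) the sketch preserves the signal subspace; (b) the probes cover the sketched subspace evenly; (c) the errors of the tiles do not accumulate in spectral norm. We first collect the lemmas, which are proved in the appendix.

\begin{lemma}\label{lem:random}
All dimensions below are at most $p$, and $W$ and the $D_i$ are fixed matrices.
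\begin{itemize}
\item[(i)] Let $\Omega$ be a sign matrix with $u$ rows, and let $W$ have $j\le u$ orthonormal columns. Then $\|W^\top\Omega^\top\Omega W/u-I\|\le C\sqrt{j/u}$ with probability $0.999$.
\item[(ii)] Let $\bg_1,\dots,\bg_h$ be the columns of a sign matrix, and let $\|D_i\|\le1$, $\|D_i\|_F\le\sqrt h$. Then $\|[D_1\bg_1,\dots,D_h\bg_h]\|\le C\sqrt h$ with probability $1-0.001/h$.
\item[(iii)] Let $\bo_1,\dots,\bo_k$ be the columns of a uniformly random $k\times k$ orthogonal matrix, and let $\|D_i\|\le1$. Then $\|[D_1\bo_1,\dots,D_k\bo_k]\|\le C$ with probability $0.999$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:filter}
Fix $\Pi$ such that
\begin{equation}\label{eq:sketch}
\|\Pi\|\le C,\qquad \tfrac12\sqrt{d/p}\le\sigma_k(\Pi U)\le\|\Pi U\|\le2\sqrt{d/p},
\end{equation}
and let $P_0$ be the projector onto the range of $\Pi U$. For any constant $\delta\in(0,1/3]$ there are $r=O(\log\log p)$ and $B_1=\tO(\sigma^4p^2/d)$ with the following property. A call to \textsc{Filter} multiplies its argument by a matrix $F$ that depends only on $\Pi$ and the odd samples, and with probability $1-p^{-2}$,
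\[
\|F-P_0\|\le2\delta,\qquad \|F-P_0\|_F\le3\delta\sqrt k .
\]
\end{lemma}

\begin{lemma}\label{lem:tiles}
Let $W$ be a fixed matrix with $p$ rows and at most $p$ columns. Cut an array of this shape into a grid of tiles, and assign to each tile a batch of $B\ge p$ distinct samples. Different batches may overlap. Let $Y$ agree on each tile with $\hat MW$ for that tile's batch. Then $\|Y-MW\|\le C\sigma^2\|W\|\sqrt{p/B}$ with probability $1-2e^{-p}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We work in exact arithmetic until the last step.

\emph{The sketch.} Apply Lemma~\ref{lem:random}(i) to $\sqrt p\,\Pi$ with $W=U$, and to $\sqrt p\,\Pi^\top$ with $W=I_d$. Since $d\ge C_1k$, this gives \eqref{eq:sketch}. There are at most $2p$ calls to \textsc{Filter}, counting the variant below. So with probability $1-o(1)$ all of them satisfy Lemma~\ref{lem:filter}.

\emph{The probes.} Let $V$ be the matrix formed by all the $V_J$. We claim that
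\begin{equation}\label{eq:spread}
0<\|V\|\le C\sigma_k(P_0V).
\end{equation}
If $w<h$, then $V=I_d$ and this is clear. Otherwise $V=P_0G+H$, where the $i$-th column of $H$ is $(F_i-P_0)\bg_i$ and $F_i$ is the filter applied to that column. The filters are independent of $G$, so Lemma~\ref{lem:random}(ii) gives $\|H\|\le C\delta\sqrt h$. By Lemma~\ref{lem:random}(i), the $k$ nonzero singular values of $P_0G$ lie in $[\sqrt h/2,2\sqrt h]$. A small enough $\delta$ gives \eqref{eq:spread}.

\emph{The output.} We have $M\Pi^\top V=UR_0$ with $R_0=\Lambda^2(\Pi U)^\top P_0V$. By \eqref{eq:sketch} and \eqref{eq:spread},
\[
c\sqrt{d/p}\,\|V\|\le\sigma_k(R_0)\le\|R_0\|\le2\sqrt{d/p}\,\|V\|.
\]
The matrix $\Pi^\top V$ is independent of the even samples. Lemma~\ref{lem:tiles} therefore bounds $E=Y-UR_0$ by $\|E\|\le C\sigma^2\|V\|\sqrt{p/B_2}$. For $B_2=\lceil Cn_0p/d\rceil$ this is at most $\epsilon\sigma_k(R_0)/2$. Hence
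\[
\|U_\perp^\top Q\|\le\frac{\|U_\perp^\top Y\|}{\sigma_k(Y)}\le\frac{\|E\|}{\sigma_k(R_0)-\|E\|}\le\epsilon .
\]

\emph{Exactly $k$ columns.} If $S\ge Ck^2\log p$, then $w\ge h^2$. The variant first computes the groups $V_J$ one at a time without writing anything. It keeps only the $h\times h$ matrix $\tilde G^\top V$, where $\tilde G$ is a new $d\times h$ sign matrix. The rank of $H$ is at most $h$, so Lemma~\ref{lem:random}(i) gives
\[
\|\tilde G^\top P_0\|\le2\sqrt h,\qquad \sigma_k(\tilde G^\top P_0G)\ge h/4,\qquad \|\tilde G^\top H\|\le C\delta h .
\]
Let $R\in\R^{h\times k}$ hold the top $k$ right singular vectors of $\tilde G^\top V$. Two applications of Weyl's inequality give $\sigma_k(\tilde G^\top P_0GR)\ge h/4-2C\delta h\ge h/8$. Thus $\sigma_k(P_0GR)\ge\sqrt h/16$.

Now draw and store a uniformly random $k\times k$ orthogonal matrix $O$, and run Algorithm~\ref{algo} with the same $\Pi$ and with $GRO$ in place of $G$. If $F_i'$ are the new filters, the new probe matrix is
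\[
P_0GRO+[D_1\bo_1,\dots,D_k\bo_k],\qquad D_i=(F_i'-P_0)GR .
\]
Lemma~\ref{lem:random}(ii) and a union bound over $i$ give $\|D_i\|\le\|(F_i'-P_0)G\|\le C\delta\sqrt h$ for all $i$. The $D_i$ are independent of $O$, so by Lemma~\ref{lem:random}(iii) the second term has norm at most $C\delta\sqrt h$. For small $\delta$ the new probes satisfy \eqref{eq:spread}, and the analysis of the output applies unchanged. The total failure probability is at most $0.008+o(1)$.

\emph{Resources.} There are $O(kp/w)$ tiles, each using $B_2$ samples. There are $O(k/m)=O(kp/w)$ calls to \textsc{Filter}, each using $TrB_1=\tO(B_2)$ samples. So the algorithm makes $\tO(B_2kp/w)$ reads. Each batch consists of distinct samples as long as $n\ge2\max\{B_1,B_2\}$. The bound on $n$ follows from $kp/w=\tO(1+kp/S)$ and $p/d=\tO(1+p/(k+S))$.

If $w\ge h$, then $d=a$. The algorithm holds $O(1)$ arrays of size $a\times m$, together with $\Pi\bx_t$ and $a$ coordinates of $\bx_t$. The terms involving $\sigma^2\Pi^\top$ are computed one column of $\Pi$ at a time. If $w<h$, it holds $O(a)$ numbers and needs only one coordinate of $\Pi\bx_t$. The variant adds $O(h^2)$ numbers. In all cases this is $O(w)$ numbers, plus $O(\log^2p)$ bits of seeds and counters.

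With probability $1-o(1)$ all sample coordinates are at most $p^2$ in absolute value. On the events above, the partial products inside \textsc{Filter} have norm at most $2$ (see the proof of Lemma~\ref{lem:filter}). All stored numbers are therefore polynomially bounded, and each of the polynomially many rounding errors is amplified at most polynomially. For $R$ we only need $\|R\|\le1+o(1)$ and $\sigma_k(\tilde G^\top VR)\ge\sigma_k(\tilde G^\top V)-o(1)$. So $O(\log p)$ bits per number suffice after adjusting constants, and for large $C_2$ the memory is at most $S$.
\end{proof}

\subsection{Lower Bound}\label{sec:lower}

The lower bound holds for equal spikes and a random subspace. It also uses a weaker notion of success: the estimate need only capture a $1-\epsilon^2$ fraction of the signal variance.

\begin{theorem}\label{thm:lower}
Let $A=U$ span a uniformly random $k$-dimensional subspace. Suppose that an $\ell$-pass algorithm with memory $S\ge\log p$ and tape $D\ge kp$ achieves $\|U_\perp^\top Q\|_F^2\le\epsilon^2k$ with probability at least $1/2$. Then $n\ge cn_0$. Moreover, if $\ell S\le kp$, then:
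\begin{itemize}
\item[(a)] if $D\le c\,pn_0/\log p$, then $\displaystyle n\ge c\,n_0\,\frac{kp}{\ell S}$;
\item[(b)] if $\displaystyle D\le\frac{c\,kp^2}{\epsilon^2(k+\ell S)}$, then $\displaystyle n\ge c\,n_0\,\frac{kp}{\ell S}\cdot\frac{p}{k+\ell S}$.
\end{itemize}
\end{theorem}

Divide the samples by $\sigma$, so that they have law $\N(0,I+\theta P)$ with $\theta=\sigma^{-2}$. The parameter $P$ ranges over the Grassmannian of rank-$k$ projectors. We identify the tangent vector $U_\perp\Xi U^\top+U\Xi^\top U_\perp^\top$ with $\Xi\in\R^{(p-k)\times k}$, and give it length $\|\Xi\|_F$. Gradients in $P$ refer to this metric. For a statistic $\cT$ with finitely many values, let $L_\tau(P)=\Pr(\cT=\tau\mid P)$. Its \emph{information} is
\[
\mathcal J(\cT)=\E\|\nabla\log L_{\cT}(P)\|_F^2,
\]
where $P$ is uniform. Each $L_\tau$ is either identically zero or smooth and positive.

We need three lemmas. The first says how much information an accurate estimate requires.

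\begin{lemma}\label{lem:vantrees}
If $Q$ is a function of $\cT$ and $\Pr(\|U_\perp^\top Q\|_F^2\le\epsilon^2k)\ge1/2$, then $\mathcal J(\cT)\ge c\,kp^2/\epsilon^2$.
\end{lemma}

The second bounds the information in one event about a window of $b$ samples. Let $X\in\R^{b\times p}$ have these samples as rows. We realize it as
\begin{equation}\label{eq:split}
X=(Z+\Gamma)/\sqrt2,
\end{equation}
where the rows of $Z$ are independent $\N(0,I+2\theta P)$ vectors, and $\Gamma$ is standard Gaussian and independent of everything else.

\begin{lemma}\label{lem:window}
Fix $P$ and a set $\cA\subset\R^{b\times p}$ of positive measure. Let $\xi=\nabla\log\Pr(X\in\cA\mid P)$.
\begin{itemize}
\item[(i)] With $\alpha=\Pr(X\in\cA\mid XU)$, we have $\|\xi\|_F^2\le2\theta^2\,\E[\|XU\|^2\log(1/\alpha)\mid X\in\cA]$.
\item[(ii)] With $\alpha=\Pr(X\in\cA\mid Z)$, there is a matrix $H\in\R^{p\times p}$, a function of $\cA$ and $Z$ alone, such that
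\[
\|\xi\|_F^2\le\theta^2\,\E[\|HU\|_F^2\mid X\in\cA],\qquad \|H\|_F^2\le8\|Z\|^2\log(1/\alpha).
\]
\end{itemize}
\end{lemma}

The third says that a short window, together with a few extra bits, does not reveal any direction of the subspace.

\begin{lemma}\label{lem:posterior}
There is a constant $c_1>0$ such that the following holds for $b\le c_1p/\theta^2$. Let $P$ be uniform, and let $\mu_Z$ be its conditional law given $Z$. With probability $1-3e^{-cp}$ over $Z$, for every $\beta\in(0,1]$ and every probability measure $\nu\le\mu_Z/\beta$,
\[
\|\E_\nu P\|\le C\,\frac{k+\log(1/\beta)}{p}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By averaging, we can fix the random string and assume that the algorithm is deterministic. Cut the stream into windows $X_1,X_2,\dots$ of $b$ samples, the last possibly shorter. In each pass, a window produces a \emph{message}: the state on leaving the window, and the bits written while reading it. Let $\cT$ be the list of all messages. It determines $Q$, so Lemma~\ref{lem:vantrees} gives
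\begin{equation}\label{eq:need}
\mathcal J(\cT)\ge c\,kp^2/\epsilon^2 .
\end{equation}
The score of one sample is $\frac{\theta}{1+\theta}U_\perp^\top\bx\bx^\top U$, whose mean square norm is at most $\theta^2kp$. The score of $\cT$ is a conditional expectation of the score of the data. Thus $\mathcal J(\cT)\le n\theta^2kp$, which proves $n\ge cn_0$. From now on $\ell S\le kp\le D$. We may assume $n\le p^{10}$, since otherwise (a) and (b) hold trivially. Under either hypothesis, $D\le p^8$.

\emph{Splitting the information over windows.} For a transcript $\tau$, let $\cA_i(\tau)$ be the set of values of $X_i$ that produce the recorded messages from each of the $\ell$ recorded entering states. Then $\{\cT=\tau\}=\bigcap_i\{X_i\in\cA_i(\tau)\}$. Hence, given $P$ and $\cT=\tau$, window $i$ has its original law conditioned on $\cA_i(\tau)$. Also,
\[
\nabla\log L_\cT(P)=\sum_i\xi_i,\qquad \xi_i=\nabla\log\Pr(X_i\in\cA_i(\tau)\mid P)\big|_{\tau=\cT}.
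\]
Reveal the messages in time order. Given $P$, the gradients of the logarithms of their conditional probabilities are martingale differences, and $\xi_i$ is the sum of those that belong to window $i$. So the $\xi_i$ are orthogonal in $L^2$, and
\begin{equation}\label{eq:sum}
\mathcal J(\cT)=\sum_i\E\|\xi_i\|_F^2 .
\end{equation}

\emph{The sets $\cA_i$ are rarely small.} Let $D_i$ be the number of bits written in window $i$ over all passes. The $\ell$ messages of this window have a prefix-free encoding of length $K_i=\ell(S+1)+2D_i$. Once the data in the other windows are fixed, these messages determine $\cT$. By Kraft's inequality, $\sum_\tau e^{-K_i(\tau)}\le1$, where the sum is over the transcripts that are then possible.

Let $\alpha_i$ be the quantity $\alpha$ in either part of Lemma~\ref{lem:window}, for the set $\cA_i(\cT)$. It is the conditional probability of the observed transcript, given $P$, the other windows, and $X_iU$ or $Z_i$ respectively. Summing over the transcripts whose conditional probability is below $e^{-K_i-t}$ gives
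\begin{equation}\label{eq:kraft}
\Pr\bigl(\log(1/\alpha_i)>K_i+t\bigr)\le e^{-t}.
\end{equation}
We use $t=C_3\log p$ for a large constant $C_3$. Since $S\ge\log p$, $\sum_iD_i\le D$ and $\ell S\le D$, we always have
\begin{equation}\label{eq:length}
\sum_i(K_i+t)\le C\Bigl(\frac{\ell Sn}{b}+D\Bigr).
\end{equation}
Below we discard, for each window, an event of probability $O(p^{-C_3})$. By \eqref{eq:kraft} and Gaussian tail bounds, the integrands have second moments bounded by a fixed power of $p$. By Cauchy--Schwarz, for large $C_3$ the discarded events contribute at most $1$ to \eqref{eq:sum}.

\emph{Part (a).} Take $b=k+\lceil\log p\rceil$. Then $\|X_iU\|^2\le Cb$ except with probability $p^{-C_3}$. Lemma~\ref{lem:window}(i) and \eqref{eq:sum}--\eqref{eq:length} give
\[
\mathcal J(\cT)\le C\theta^2(\ell Sn+bD)+1 .
\]
We have $b\le2k\log p$. If the constant in the hypothesis on $D$ is small, then $C\theta^2bD+1$ is at most half the right side of \eqref{eq:need}. Hence $\theta^2\ell Sn\ge c\,kp^2/\epsilon^2$, which is (a).

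\emph{Part (b).} Take $b=\lfloor c_1p/\theta^2\rfloor$, and split each window as in \eqref{eq:split}. Let $\bs_i$ be the list of the $\ell$ states with which the algorithm enters window $i$. The set $\cA_i(\cT)$ is determined by $\bs_i$ and $X_i$. So the matrix $H_i$ of Lemma~\ref{lem:window}(ii) is a function of $(Z_i,\Gamma_i,\bs_i)$, and we may average over $P$ with $H_i$ held fixed:
\begin{equation}\label{eq:key}
\E\|\xi_i\|_F^2\le\theta^2\,\E\tr(H_i^\top H_iP)\le8\theta^2\,\E\bigl[\|Z_i\|^2\log(1/\alpha_i)\,\rho_i\bigr],
\end{equation}
where $\rho_i=\|\E[P\mid Z_i,\Gamma_i,\bs_i]\|\le1$.

Let $\beta_i$ be the conditional probability of the observed value of $\bs_i$ given $(Z_i,\Gamma_i)$. The law of $P$ given $(Z_i,\Gamma_i)$ is $\mu_{Z_i}$. By Bayes' rule, its law given $(Z_i,\Gamma_i,\bs_i)$ is at most $\mu_{Z_i}/\beta_i$. Since $\bs_i$ takes at most $2^{\ell S}$ values, $\log(1/\beta_i)\le\ell S+t$ except with probability $e^{-t}$. Lemma~\ref{lem:posterior} now gives
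\[
\rho_i\le C(k+\ell S)/p
\]
outside an event of probability $O(p^{-C_3})$. Also $\theta^2\|Z_i\|^2\le C\theta^2(b+p)\le Cp$, except with probability $e^{-p}$. Substituting in \eqref{eq:key} and using \eqref{eq:sum}--\eqref{eq:length},
\[
\mathcal J(\cT)\le C(k+\ell S)\Bigl(\frac{\theta^2\ell Sn}{p}+D\Bigr)+1 .
\]
By the hypothesis on $D$, the terms without $n$ are at most half the right side of \eqref{eq:need}. This proves (b).
\end{proof}

\noindent{\bf Remark}: The limit on the tape in part (a) is necessary, up to logarithmic factors. A tape of $O(pn_0\log p)$ bits can hold $O(n_0)$ raw samples, and the decoder can then run batch PCA. For $S\ge p$, a tape that is smaller than this by a polylogarithmic factor is essentially no more useful than one that just holds the answer.

\subsection{The Trade-off}\label{sec:tradeoff}

Let $n^*(S,\ell)$ be the least $n$ for which some $\ell$-pass algorithm with memory $S$ achieves $\dist(U,Q)\le\epsilon$ with probability $0.99$ for every $A$. The tape is $C_0kp\log p$ bits, where $C_0$ is any constant large enough for Theorem~\ref{thm:upper}.

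\begin{corollary}\label{cor:main}
For every $S\ge C\log^2p$,
\[
n^*(S,1)=\tilde\Theta\left(\frac{\sigma^4p}{\epsilon^2}\Bigl(1+\frac{kp}{S}\Bigr)\Bigl(1+\frac{p}{k+S}\Bigr)\right).
\]
For every $S\ge p$ and every $\ell\ge1$,
\[
n^*(S,\ell)=\tilde\Theta\left(\frac{\sigma^4p}{\epsilon^2}\Bigl(1+\frac{kp}{\ell S}\Bigr)\right).
\]
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. Since $\|U_\perp^\top Q\|_F^2\le k\dist(U,Q)^2$, Theorem~\ref{thm:lower} applies. We check that it gives
\[
n\ge\frac{c\,n_0}{\log p}\Bigl(1+\frac{kp}{\ell S}\Bigr)\Bigl(1+\frac{p}{k+\ell S}\Bigr).
\]
If $\ell S>kp$, this follows from $n\ge cn_0$. If $k+\ell S\le cp/\log p$, the hypothesis of (b) holds and (b) gives the claim. In the remaining case the last factor is $O(\log p)$, and we use (a), whose hypothesis holds because $k\le p/\log^3p$.
\end{proof}

In particular, a one-pass algorithm that uses $\tO(n_0)$ samples needs $\tilde\Omega(kp)$ bits of working memory. So the memory bound of \cite{mcj} is optimal up to logarithms even when the output is not charged. With $p\le S\le kp$ and $\tO(n_0)$ samples, the optimal number of passes is $\tilde\Theta(kp/S)$.

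\medskip
\noindent{\bf Remark}: We have not determined the logarithmic factors, or the behavior when $\sigma$ or $\lambda_k$ tends to zero. For several passes and $S<p$, the two theorems match when $\ell S\le k$, but can differ by a factor of up to $\ell$ otherwise. For $S$ below $k^2\log p$ our algorithm writes $O(k)$ vectors, and we do not know whether exactly $k$ can be written at the same cost.

\appendix

\section{Preliminaries}

We use the following standard facts.

\paragraph{Hanson--Wright \cite{rv}.} Let $\bg$ have independent standard normal or uniform $\pm1$ entries, and let $K$ be a square matrix. With probability at least $1-2e^{-t}$,
\[
|\bg^\top K\bg-\tr K|\le C(\|K\|_F\sqrt t+\|K\|t).
\]

\paragraph{Nets and covariance matrices \cite{vershynin}.} The unit sphere of $\R^j$ has a $1/4$-net of size at most $9^j$. The norm of a matrix is at most twice the maximum of its bilinear form over such nets. For a symmetric matrix, the same holds with the absolute value of its quadratic form. With Hanson--Wright, this shows the following. Let $\bg_1,\dots,\bg_u$ be independent vectors as above, and let $W$ have $j$ columns. With probability at least $1-2e^{-t}$,
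\begin{equation}\label{eq:cov}
\Bigl\|\frac1u\sum_iW^\top\bg_i\bg_i^\top W-W^\top W\Bigr\|\le C\|W\|^2\Bigl(\sqrt{\frac{j+t}{u}}+\frac{j+t}{u}\Bigr).
\end{equation}

\paragraph{Gaussian matrices \cite{vershynin}.} Let $\Gamma$ be a $b\times j$ standard Gaussian matrix. Each of the bounds $\|\Gamma\|\le\sqrt b+\sqrt j+t$ and $\min_{\|\bv\|=1}\|\Gamma\bv\|\ge\sqrt b-\sqrt j-t$ fails with probability at most $e^{-t^2/2}$.

\paragraph{Gaussian centroids.} If $\bg$ is standard Gaussian and $\mathcal E$ is an event of probability $\alpha>0$, then
\begin{equation}\label{eq:centroid}
\|\E[\bg\mid\mathcal E]\|^2\le2\log(1/\alpha).
\end{equation}
Indeed, for $\bv=\E[\bg\mid\mathcal E]$, Jensen's inequality gives $e^{\|\bv\|^2}\le\E[e^{\ip\bv\bg}\mid\mathcal E]\le e^{\|\bv\|^2/2}/\alpha$.

\paragraph{Bakry--\'Emery concentration \cite{bgl}.} Let $\mu$ be a probability measure with density proportional to $e^\phi$, for smooth $\phi$, on a compact connected Riemannian manifold. Suppose that $\mathrm{Ric}-\mathrm{Hess}\,\phi\succeq K>0$. Then $\mu(f\ge\E_\mu f+t)\le e^{-Kt^2/2}$ for every $1$-Lipschitz $f$ and $t\ge0$.

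\paragraph{The Grassmannian.} The Ricci tensor of a symmetric space is $-\frac12$ times the Killing form \cite{besse}. In our metric this gives $\mathrm{Ric}=p-2$. The geodesic from $P$ in direction $\Xi$ is $e^{t\Omega}Pe^{-t\Omega}$, with $\Omega=U_\perp\Xi U^\top-U\Xi^\top U_\perp^\top$. Its first two derivatives at zero are
\[
P'=U_\perp\Xi U^\top+U\Xi^\top U_\perp^\top,\qquad P''=2(U_\perp\Xi\Xi^\top U_\perp^\top-U\Xi^\top\Xi U^\top).
\]
For symmetric $W$, let $f_W(P)=\tr(WP)$, and let $\osc(W)$ be the largest eigenvalue of $W$ minus the smallest. The formulas above give the gradient, Hessian and Laplacian:
\begin{equation}\label{eq:calculus}
\nabla f_W=2U_\perp^\top WU,\qquad \mathrm{Hess}\,f_W\preceq2\osc(W),\qquad \Delta f_W=2(k\tr W-pf_W).
\end{equation}

\section{Proof of Lemma~\ref{lem:random}}

\begin{proof}
Let $X$ be the random matrix in (i) or (ii), and put $j=h$ in (ii), so that $X$ has $j$ columns. Let $q=\lceil\log(2j)\rceil$.

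Suppose first that the signs are fully independent. In case (i), integrating \eqref{eq:cov} gives $(\E\|X\|^{2q})^{1/2q}\le C\sqrt{j/u}$.

In case (ii), fix a unit vector $\bv$. Then $X\bv=K\bg$, where $K=[v_1D_1,\dots,v_hD_h]$ and $\bg$ stacks the $\bg_i$. We have $\|K\|\le1$ and $\|K\|_F^2\le h$. Hanson--Wright applied to $K^\top K$, with a net for $\bv$, gives $\|X\|\le C\sqrt{h+t}$ with probability $1-2e^{-t}$. Hence $(\E\|X\|^{2q})^{1/2q}\le C\sqrt h$. The same argument applies to Gaussian $\bg_i$.

Now $\tr(X^\top X)^q$ is a polynomial of degree at most $4q\le8\lceil\log p\rceil$ in the signs. Its mean is therefore the same under limited and full independence. It lies between $\|X\|^{2q}$ and $j\|X\|^{2q}$, and $j^{1/2q}\le2$. So the moment bounds hold for sign matrices up to a factor of $2$. Markov's inequality at $100$ times the bound gives failure probability at most $100^{-2q}\le0.001/j$.

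For (iii), take a standard Gaussian $k\times k$ matrix with polar decomposition $\Gamma=O|\Gamma|$. Then $O$ is uniform and independent of $|\Gamma|$. By rotation invariance $\E|\Gamma|=\zeta I$, and $k\zeta=\E\tr|\Gamma|\ge\E[\|\Gamma\|_F^2/\|\Gamma\|]\ge ck^{3/2}$. The map $\Phi(O)=[D_1\bo_1,\dots,D_k\bo_k]$ is linear, and $\|D_i\|_F\le\sqrt k$ because $D_i$ has $k$ columns. Jensen's inequality and the Gaussian case of (ii) give $\E\|\Phi(O)\|\le\E\|\Phi(\Gamma)\|/\zeta\le C$. Markov's inequality completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:filter}}

\begin{proof}
Let $N=\frac p{4d}\Pi M\Pi^\top$. By \eqref{eq:sketch}, it has the same range as $P_0$, and its nonzero eigenvalues lie in $[\lambda_0^2/16,1]$. Choose $r=O(\log\log p)$ with $(1-\lambda_0^2/16)^r\le\delta/(2T)$. Put
\[
\eta=\frac{\delta}{4rT},\qquad B_1=\Bigl\lceil\frac{C\sigma^4p^2\log p}{d\eta^2}\Bigr\rceil .
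\]
The vector $\Pi\bx_t\in\R^d$ is Gaussian, with covariance of norm at most $C\sigma^2$. By \eqref{eq:cov} with $t=3\log p$, with probability $1-p^{-2}$ all $rT$ matrices $\hat N=\frac p{4d}\Pi\hat M\Pi^\top$ in the call satisfy $\|\hat N-N\|\le\eta$.

One repetition multiplies by $\hat P=I-\prod_{i=1}^r(I-\hat N_i)$. Since $\|I-N\|\le1$,
\[
\|\hat P-P_0\|\le(1+\eta)^r-1+\|(I-N)^r-(I-P_0)\|\le\delta/T .
\]
So $F=(P_0+E_T)\cdots(P_0+E_1)$ with $\|E_i\|\le\delta/T$. Expand this product. One term is $P_0$, and the norms of the others sum to at most $(1+\delta/T)^T-1\le2\delta$. This proves the first bound.

Every term except $E_T\cdots E_1$ contains a factor $P_0$, and so has rank at most $k$. Therefore
\[
\|F-P_0\|_F\le2\delta\sqrt k+\sqrt d\,\delta^T\le3\delta\sqrt k . \qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:tiles}}

\begin{proof}
Fix unit vectors $\bu,\bv$. For a row group $I$, let $\bu_I$ be $\bu$ with the coordinates outside $I$ set to zero. Let $\bv_{t,I}$ be $\bv$ restricted in the same way to those columns whose tile in row group $I$ uses sample $t$. Then
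\[
\bu^\top(Y-MW)\bv=\frac1B\sum_t\bigl(\bx_t^\top K_t\bx_t-\E\,\bx_t^\top K_t\bx_t\bigr),\qquad K_t=\sum_I\bu_I(W\bv_{t,I})^\top .
\]
The $\bu_I$ have disjoint supports, so
\[
\|K_t\|_F^2\le\|W\|^2\sum_I\|\bu_I\|^2\|\bv_{t,I}\|^2\le\|W\|^2 .
\]
Each tile uses $B$ samples, so $\sum_t\|\bv_{t,I}\|^2=B$ and $\sum_t\|K_t\|_F^2\le B\|W\|^2$.

The covariance of $\bx_t$ has norm at most $C\sigma^2$. Apply Hanson--Wright to the block-diagonal quadratic form in all the whitened samples. With probability $1-2e^{-y}$,
\[
|\bu^\top(Y-MW)\bv|\le C\sigma^2\|W\|\bigl(\sqrt{y/B}+y/B\bigr).
\]
Take $y=6p$ and a union bound over nets for $\bu$ and $\bv$.
\end{proof}

\section{Proof of Lemma~\ref{lem:vantrees}}

\begin{proof}
For each value $\tau$ of $\cT$, with estimate $Q$, let $f=f_{QQ^\top}$ and $g=k-f=\|U_\perp^\top Q\|_F^2$. By \eqref{eq:calculus}, $\|\nabla f\|_F^2\le4g$ and $-\Delta f=2(pf-k^2)$. Put $g_0=2\epsilon^2k$ and $\psi(g)=(1-g/g_0)_+^2$, and define the $C^1$ vector field $\mathcal V_\tau=\psi(g)\nabla f$.

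On its support $g\le g_0\le k/2$, so $pf-k^2\ge kp/4$. Also $|\psi'|\le2/g_0$. Hence
\[
-\dv\mathcal V_\tau=2\psi(g)(pf-k^2)+\psi'(g)\|\nabla f\|_F^2\ge\frac{kp}2\psi(g)-8,\qquad \|\mathcal V_\tau\|_F^2\le4g_0 .
\]
The success assumption gives $\E\psi(g)\ge1/8$. Integrate $\ip{\nabla L_\tau}{\mathcal V_\tau}$ by parts on the Grassmannian and sum over $\tau$:
\[
\E\ip{\nabla\log L_\cT}{\mathcal V_\cT}=-\E\dv\mathcal V_\cT\ge\frac{kp}{16}-8\ge\frac{kp}{32}.
\]
By Cauchy--Schwarz, $\mathcal J(\cT)\ge(kp/32)^2/(8\epsilon^2k)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:window}}

\begin{proof}
(i) Up to terms that do not depend on $P$, the log-density of $X$ is $\frac{\theta}{2(1+\theta)}\tr(X^\top XP)$. By \eqref{eq:calculus},
\[
\xi=\frac\theta{1+\theta}\E[(XU_\perp)^\top XU\mid X\in\cA]=\frac\theta{1+\theta}\E[\Psi^\top XU\mid X\in\cA],
\]
where $\Psi=\E[XU_\perp\mid XU,\,X\in\cA]$. The matrix $XU_\perp$ is standard Gaussian and independent of $XU$. So \eqref{eq:centroid} gives $\|\Psi\|_F^2\le2\log(1/\alpha)$, and Jensen's inequality gives the claim.

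(ii) The function $\alpha(Z)=\Pr((Z+\Gamma)/\sqrt2\in\cA\mid Z)$ does not depend on $P$. It is a Gaussian convolution of an indicator, so it is positive and smooth, with bounded gradient. Differentiating the Gaussian kernel and using \eqref{eq:centroid},
\[
\Psi:=\nabla_Z\log\alpha(Z)=\E[\Gamma\mid Z,\,X\in\cA],\qquad \|\Psi\|_F^2\le2\log(1/\alpha).
\]
Write $Z=Z_0(I+\gamma P)$, where $Z_0$ is standard Gaussian and $\gamma=\sqrt{1+2\theta}-1\le\theta$. Then $\Pr(X\in\cA\mid P)=\E\,\alpha(Z_0(I+\gamma P))$. Its derivative in direction $\Xi$ is
\[
\gamma\,\E[\alpha(Z)\ip{\Psi}{Z_0P'}]=\gamma\,\E\bigl[\alpha(Z)\ip{U_\perp^\top(Z_0^\top\Psi+\Psi^\top Z_0)U}{\Xi}\bigr].
\]
Now $Z_0U_\perp=ZU_\perp$ and $Z_0U=ZU/(1+\gamma)$. Dividing by $\E\alpha(Z)$, we obtain
\[
\xi=\gamma\,\E[U_\perp^\top HU\mid X\in\cA],\qquad H=Z^\top\Psi+\frac{\Psi^\top Z}{1+\gamma}.
\]
This $H$ is a function of $\cA$ and $Z$, and $\|H\|_F\le2\|Z\|\,\|\Psi\|_F$. Jensen's inequality completes the proof.
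\end{proof}

\section{Proof of Lemma~\ref{lem:posterior}}

\begin{proof}
Let $\vartheta=2\theta$ and $\kappa=\vartheta/(1+\vartheta)$. Since $\theta\le\sigma_0^{-2}$, there is a constant $c_0>0$ with $\kappa\le1-3c_0$. Let $W$ be $Z^\top Z$ minus its smallest eigenvalue times $I$, so that $W\succeq0$ and $\|W\|=\osc(Z^\top Z)$. The density of $\mu_Z$ is proportional to $e^\phi$, with $\phi=\kappa f_W/2$.

\emph{The exponent has small oscillation.} Let $\eta\in(0,1)$ be a small constant and $c_1=\eta^2/4$, so that $\vartheta^2b\le\eta^2p$. For large $p$ we also have $k\le\eta^2p$. Write $Z=Z_0(I+\gamma P)$ as above. With probability $1-3e^{-\eta^2p/2}$,
\[
\|Z_0\|\le\sqrt b+(1+\eta)\sqrt p,\qquad \|Z_0U\|\le\sqrt b+2\eta\sqrt p,
\]
and $\|Z_0\bv\|\ge\sqrt b-(1+\eta)\sqrt p$ for all unit $\bv$. The last bound passes to $Z$, since $I+\gamma P\succeq I$. From $ZZ^\top=Z_0Z_0^\top+\vartheta Z_0PZ_0^\top$ we get $\|Z\|^2\le\|Z_0\|^2+\vartheta\|Z_0U\|^2$. Using $(x+y)^2-(x-y)_+^2\le y^2+4xy$ for $x,y\ge0$,
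\[
\|W\|\le(1+\eta)^2p+8\sqrt{bp}+\vartheta(2b+8\eta^2p).
\]
Since $\kappa\le\min\{1,\vartheta\}$, for small $\eta$ this gives
\begin{equation}\label{eq:hightemp}
\kappa\|W\|\le p\bigl(\kappa(1+\eta)^2+8\eta+2\eta^2+8\vartheta\eta^2\bigr)\le(1-2c_0)p .
\end{equation}
Fix any $Z$ with $\kappa\|W\|\le(1-2c_0)p$.

\emph{The posterior mean is small.} Reflection in an eigenvector of $W$ preserves $\mu_Z$. Hence $\E_{\mu_Z}P$ is diagonal in an orthonormal eigenbasis of $W$. Let $\bv$ belong to this basis, with eigenvalue $\omega$, and let $f=\bv^\top P\bv$. By \eqref{eq:calculus}, $\Delta f=2(k-pf)$, and
\[
\ip{\nabla f}{\nabla\phi}=2\kappa\,\bv^\top(I-P)WP\bv=2\kappa(\omega f-\bv^\top PWP\bv)\le2\kappa\omega f .
\]
Integration by parts gives $\E_{\mu_Z}[\Delta f+\ip{\nabla f}{\nabla\phi}]=0$. Thus $(p-\kappa\omega)\E_{\mu_Z}f\le k$, and by \eqref{eq:hightemp},
\[
\|\E_{\mu_Z}P\|\le\frac{k}{2c_0p}.
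\]

\emph{Conditioning changes it little.} By \eqref{eq:calculus} and \eqref{eq:hightemp}, $\mathrm{Ric}-\mathrm{Hess}\,\phi\succeq p-2-\kappa\|W\|\ge c_0p$. For any unit vector $\bv$, the function $\|P\bv\|$ is $1$-Lipschitz, and its mean under $\mu_Z$ is at most $t_0=\sqrt{k/(2c_0p)}$. Bakry--\'Emery concentration and $\nu\le\mu_Z/\beta$ give
\[
\nu(\|P\bv\|\ge t_0+t)\le\min\{1,\ \beta^{-1}e^{-c_0pt^2/2}\}.
\]
Integrating this tail,
\[
\bv^\top(\E_\nu P)\bv=\E_\nu\|P\bv\|^2\le2t_0^2+\frac{4(1+\log(1/\beta))}{c_0p}\le C\,\frac{k+\log(1/\beta)}{p}.
\]
Taking the supremum over $\bv$ proves the lemma.
\end{proof}

\end{document}
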